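# The Undecidability of Gossip with Graded Belief Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lorini and Rozplokhas's logic of graded distributed belief, a group pools its members' belief bases by adding grades. We study what agents can achieve by pooling repeatedly, when an agent believes what holds in her most plausible states. We prove that it is undecidable whether communication can leave given agents undecided about given atoms. This holds for a fixed set of agents whose bases contain only literals with finite grades, when anyone may talk to anyone, by two-way calls or by one-way messages. For finite propositional bases with finite grades and messages along a directed network, it is decidable whether one agent can be brought to believe a formula, and whether all agents can, but undecidable whether two given agents can. Extending the logic with this notion of belief and a quantifier over call sequences makes validity as hard as true arithmetic when the number of agents is unbounded. Finally, over any computable totally ordered scale of grades, planning is decidable exactly when repeating a piece of evidence eventually stops strengthening it.

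## 1 Introduction

Belief base semantics for epistemic logic, due to Lorini [15], describes each agent by the formulas she explicitly holds and computes the accessibility relations from them. Herzig et al. [13] used it to define distributed belief through the union of the bases in a group. Lorini and Rozplokhas [16] then attached a grade to every explicit belief and replaced union by addition. They axiomatized the resulting logic, proved it PSPACE-complete, and left the dynamics of graded bases for future work.

The dynamics matter because distributed belief is usually explained as what a group would believe if its members shared their information. Without grades, hearing something twice is the same as hearing it once, so sharing can reach only finitely many states. With addition, information that arrives twice counts twice. The outcome then depends on who speaks to whom, how often, and in which order. The basic question is which opinions a group can reach in this way.

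We show that no algorithm answers this question. Throughout, an agent *believes* a formula if it holds in all her most plausible states. Initial bases are finite and propositional, with finite grades, unless stated otherwise.

1. It is undecidable whether given agents can be left undecided about given atoms, even when all bases consist of literals and communication is unrestricted. This holds for two-way calls, with or without larger meetings (Theorem 1), and for one-way messages, with or without any other sharing events (Theorem 2). The agents and the goal can be fixed.
2. For messages along a directed network, it is undecidable whether two given agents can be brought to believe a given formula (Theorem 3). The same question is decidable for one agent and for all agents (Theorem 4).
3. The logic of [16], extended with this belief operator and a modality for arbitrary communication, has no recursive axiomatization once there are enough agents. With calls and an unbounded number of agents, it is as hard as true arithmetic (Theorem 5).
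4. If addition is replaced by the operation of any computable totally ordered scale, planning is decidable exactly when every grade saturates under repetition (Theorem 6).

The first result has an elementary form. Take an integer matrix with some marked cells, and allow any two rows to be both replaced by their sum. It is undecidable whether all marked cells can be made zero. The same holds if the permitted move adds one row to another. The difficulty is that every move is always available, so there is no program in which to encode a computation. We show that conditions on the final opinions of separate agents can force enough of the history to encode multiplication.

Section 2 sets up the framework, and Section 3 gives the encoding of equations used in all our reductions. Section 4 treats unrestricted communication and Section 5 treats networks. Section 6 draws the consequences for axiomatization, and Section 7 considers other scales.

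We close the introduction with related work. Our events are graded versions of the resolution events of Ågotnes and Wáng [2] and the reading events of Baltag and Smets [5]; see [4] for a recent asynchronous variant. The closest planning problem is ungraded gossip with positive and negative goals, which is NP-complete [10]. Further decidability results for gossip appear in [3]. General epistemic planning is undecidable [8], but is decidable for propositional actions [20]. Logics of quantified announcements have undecidable satisfiability problems [1], whereas here even evaluation at one finitely described state is undecidable.

Merging by summation is classical [14], and the double counting it causes is familiar from naive social learning [12]. Iterated merging in networks is studied in [17], and the choice of update order for binary opinions in [9]. For a finite set of stochastic matrices, convergence to consensus under every schedule is decidable [7].

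The idea of encoding Hilbert's tenth problem in matrix products or subword counts is known [6, 18]. Those reductions may design the matrices or constrain all the counts jointly. Here the operations are fixed in advance, and each condition concerns a single agent.

## 2 Framework

We recall the semantics of [16] and add communication to it.

### 2.1 Notation

The set $\mathbb N$ includes $0$. A *grade* is an element of $\mathbb N\cup\{\omega\}$. A sum of grades is $\omega$ if some term is $\omega$ or infinitely many terms are nonzero. The *support* $\operatorname{supp}(r)$ of a function $r$ is the set where it is nonzero, and $e_i$ is the unit vector at $i$. We use a countably infinite set of atoms and a finite set $\mathit{Agt}$ of agents.

### 2.2 Semantics

The language $\mathcal L_0$ is built from atoms by Boolean connectives and the explicit belief operators $\triangle_i^k$, where $i$ is an agent and $k$ a positive grade.

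**Definition 1** ([16]). A *state* $S$ consists of a valuation of the atoms and, for each agent $i$, a *base* $\mathcal B_i$ assigning a grade to every formula of $\mathcal L_0$. It satisfies $\triangle_i^k\alpha$ iff $\mathcal B_i(\alpha)\ge k$. The base of a nonempty group $J$ is $\mathcal B_J=\sum_{i\in J}\mathcal B_i$. At $S$, the *penalty* of a state $S'$ for $J$ is
$$\sum_{\alpha\,:\,S'\not\models\alpha}\mathcal B_J(\alpha).$$
A *model* is a pair $(S,U)$ of a state and a set of states. We write $\mathbf S$ for the set of all states.

**Definition 2.** An *event* $E$ assigns to each agent $i$ a group $E(i)$ containing $i$. It simultaneously replaces every base $\mathcal B_i$ by $\mathcal B_{E(i)}$ and leaves the valuation unchanged. Agent $i$ *reads* the other members of $E(i)$. There are three special kinds of event.

- In the *message* $j\to i$, agent $i$ reads $j$ and there is no other reading.
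- In the *meeting* of a group of at least two agents, its members all read each other and there is no other reading.
- A *call* is a meeting of two agents.

A *repertoire* is a set of events. A *plan* is a finite sequence of events from the repertoire, and $S^\pi$ is the result of applying the plan $\pi$ to $S$.

### 2.3 Language

The language of [16] extends $\mathcal L_0$ with operators $\Box_J^k$ for $k\in\mathbb N$, with duals $\Diamond_J^k$. Our language $\mathcal L^*$ also has operators $\mathit{Bel}_i$ and $[*]$, the latter with dual $\langle*\rangle$.

**Definition 3.** Fix a repertoire. Formulas of $\mathcal L_0$ are evaluated at $S$, Boolean connectives are classical, and:

- $(S,U)\models\Box_J^k\varphi$ iff $(S',U)\models\varphi$ for all $S'\in U$ whose penalty for $J$ at $S$ is at most $k$;
- $(S,U)\models\mathit{Bel}_i\varphi$ iff $(S,U)\models\Box_{\{i\}}^k\varphi\wedge\neg\Box_{\{i\}}^k\bot$ for some $k\in\mathbb N$;
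- $(S,U)\models[*]\varphi$ iff $(S^\pi,U)\models\varphi$ for every plan $\pi$.

When the least penalty is finite, $\mathit{Bel}_i\varphi$ says that $\varphi$ holds at all states of least penalty. This is the usual notion of belief in ranking theory [19]. The abbreviation
$$\mathit{Und}_i\,q:=\neg\mathit{Bel}_i\,q\wedge\neg\mathit{Bel}_i\neg q$$
says that $i$ is undecided about $q$.

A state is *simple* if its bases have finite support, finite grades and only propositional formulas. It is *literal* if, moreover, these formulas are literals. The valuation of the initial state will play no role.

**Definition 4.** A *goal* is a Boolean combination of formulas $\mathit{Bel}_i\alpha$ with $\alpha$ propositional. A goal $\gamma$ is *reachable* from $S$ if $(S,\mathbf S)\models\langle*\rangle\gamma$. The *planning problem* asks whether a given goal is reachable from a given simple state.

At a simple state, $\mathit{Bel}_i\alpha$ can be evaluated by comparing the penalties of finitely many valuations. The planning problem is therefore recursively enumerable (r.e.).

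### 2.4 Conceptual Analysis

In a literal state, penalties can be minimized separately for each atom. Call $\mathcal B_i(q)-\mathcal B_i(\neg q)$ the *balance* of $i$ on $q$. Agent $i$ believes $q$, believes $\neg q$, or is undecided according as this balance is positive, negative or zero. Pooling adds balances.

**Example 1.** Three doctors discuss a diagnosis $q$. Dana, Eli and Fay have balances $2$, $1$ and $-5$, so their pooled base favours $\neg q$. If Fay calls Dana and then Eli, the balances become $-3,-2,-2$, and everyone believes $\neg q$.

Suppose instead that Dana and Eli call each other twice, reaching $3$ and then $6$, before Dana calls Fay. The balances become $1,6,1$. Everyone now believes $q$, although nobody has lied or obtained new evidence.

## 3 Encoding equations

After a plan, the base of agent $i$ is $\sum_j r_i(j)\mathcal B_j$, where the $\mathcal B_j$ are the initial bases. The vector $r_i\in\mathbb N^{\mathit{Agt}}$, called the *row* of $i$, is defined from the plan alone. Initially $r_i=e_i$, and an event $E$ replaces $r_i$ by $\sum_{j\in E(i)}r_j$.

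We use three facts throughout: entries never decrease, $r_i(i)\ge1$, and an agent who reads $j$ acquires the whole current support of $r_j$.

**Lemma 1.** Given finitely many integer linear forms $f$ on $\mathbb Z^{\mathit{Agt}}$, one can compute a literal state with atoms $q_f$ such that, after every plan and for every agent $i$,
$$\mathit{Bel}_i\,q_f\ \text{ iff }\ f(r_i)>0,\qquad \mathit{Und}_i\,q_f\ \text{ iff }\ f(r_i)=0.$$

*Proof.* Give each agent $j$ initial balance $f(e_j)$ on $q_f$, using $q_f$ or $\neg q_f$ according to the sign. After a plan, the balance of $i$ is $\sum_jr_i(j)f(e_j)=f(r_i)$. ∎

A goal can thus impose homogeneous linear equations on each row separately. In particular, it can confine a support to a given set. We use such conditions to express quadratic equations.

A *split system* is a finite system of equations of degree at most two, with integer coefficients and unknowns $y_1,\dots,y_m$, that depends only on the differences $y_1-y_2,\ y_3-y_4,\dots,\ y_{m-1}-y_m$.

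**Lemma 2.** From an algorithm enumerating $R\subseteq\mathbb Z^l$ one can compute a split system such that $(\xi_1,\dots,\xi_l)\in R$ iff the system has an integer solution whose first $l$ differences are $\xi_1,\dots,\xi_l$.

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [11] and Lagrange's four-square theorem, one can compute an integer polynomial $P$ such that $\xi\in R$ iff $P(\xi,\zeta)=0$ for some integer tuple $\zeta$. Introduce an unknown and a defining equation for each subterm of $P$. This gives equations of degree at most two. Then replace every unknown by a difference of two new unknowns. ∎

For an r.e. set $K\subseteq\mathbb N$, let $\Sigma_n$ be its split system together with the equation $y_1-y_2=n$. Only this constant depends on $n$. If $\Sigma_n$ has a solution in $\mathbb N$, then $n\in K$. If $n\in K$, then $\Sigma_n$ has a solution in every set $Y\subseteq\mathbb N$ with $Y-Y=\mathbb Z$.

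**Definition 5.** Fix a split system $\Sigma$ in $y_1,\dots,y_m$. An *array* consists of disjoint pairs of agents $(u_{jk},a_{jk})$, called *registers*, for $0\le j\le m$ and $1\le k\le m$. A row $r$ *displays* a family $x=(x_{jk})$ of natural numbers if
$$r(a_{jk})=x_{jk}\,r(u_{jk})\quad\text{for all }j,k.$$
An agent $A$ outside the array passes the *copy test* if, for all $j,k$,
$$r_A(u_{jk})=r_A(A),\qquad r_A(a_{jk})=r_A(a_{0k}).$$
An agent $B$ outside the array passes the *equation test* if, for all $j,k\ge1$,
$$r_B(u_{0k})=r_B(B),\qquad r_B(u_{jk})=r_B(a_{0j}),$$
and, for every equation $c+\sum_kc_ky_k+\sum_{j,k}c_{jk}y_jy_k=0$ of $\Sigma$,
$$c\,r_B(B)+\sum_kc_k\,r_B(a_{0k})+\sum_{j,k}c_{jk}\,r_B(a_{jk})=0.$$

Each test consists of homogeneous linear equations on one row. The rows displaying a given $x$ are closed under addition and include all rows that vanish on the array. From now on we put $y_0=1$.

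**Lemma 3.**

(a) If $A$ and $B$ pass their tests and their rows display the same family $x$, then $y_k=x_{0k}$ solves $\Sigma$.

(b) Let $y$ solve $\Sigma$ in $\mathbb N$. Suppose both rows display $x_{jk}=y_k$, and $r_A(u_{jk})=r_A(A)$ and $r_B(u_{jk})=y_j\,r_B(B)$ for all $j,k$. Then both tests are passed.

*Proof.* (a) Since $r_A(A)>0$, the copy test gives $x_{jk}=x_{0k}=y_k$. Put $t=r_B(B)>0$. The equation test gives $r_B(a_{0k})=ty_k$, hence $r_B(u_{jk})=ty_j$, hence $r_B(a_{jk})=ty_jy_k$. Its remaining conditions are then the equations of $\Sigma$ multiplied by $t$.

(b) The hypotheses give $r_A(a_{jk})=y_kr_A(A)$ and $r_B(a_{jk})=y_jy_kr_B(B)$. Substitute these into the tests. ∎

It remains to force two agents to display the same family. Each mode of communication needs its own mechanism.

## 4 Unrestricted communication

### 4.1 Calls and meetings

A call changes both participants, and repeating it doubles their common row. So we first need a way to produce enough numbers with a fixed set of agents.

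A *team* is a set of nine agents with two distinguished members $a\ne h$. Let $Y$ be the set of values of $r_h(a)$ obtainable by calls within a team.

**Lemma 4.** $1\in Y$ and $Y-Y=\mathbb Z$.

*Proof.* Track only the entry at $a$ of each row. Initially it is $1$ for $a$ and $0$ for the others. We work with the eight agents other than $h$, who can copy any of their values by one final call.

Suppose four agents hold $(p,q,s,t)$. Let the first call the second, the first call the third, and the second call the fourth. This *move* leaves two copies of $p+q+s$ and two of $p+q+t$. It turns $(1,0,0,0)$ into $(1,1,1,1)$ and triples four equal values. Hence $3^d\in Y$ for all $d\ge0$.

Let $[b,x]$ be the configuration with two copies each of $b+x$, $b-x$, $b+1$ and $b-1$. Two calls turn $(1,1,1,1)$ into $(2,2,2,2)$, which together with the four remaining zeros is $[1,1]$. In $[b,x]$, apply the move to the disjoint quadruples
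$$(b+x,\ b+1,\ b+1,\ b-x)\quad\text{and}\quad(b-x,\ b-1,\ b-1,\ b+x).$$
The first yields two copies each of $3b+x+2$ and $3b+1$. The second yields two copies each of $3b-x-2$ and $3b-1$. The result is $[3b,x+2]$.

Thus $[3^d,2d+1]$ is obtainable for every $d\ge0$. So $Y$ contains $3^d$, $3^d+1$ and $3^d+2d+1$, and $Y-Y$ contains $\pm2d$ and $\pm(2d+1)$. ∎

Next we make a team report the same number to all outsiders. For a team $T$ and an agent $u\notin T$, consider these conditions on the final rows:

- **(T1)** $\operatorname{supp}(r_i)\subseteq T$ for all $i\in T\setminus\{h\}$;
- **(T2)** $\operatorname{supp}(r_h)\subseteq T\cup\{u\}$.

The *value* of the register $(u,a)$ is $r_h(a)$ just before $h$ first meets $u$, or $0$ if they never meet.

**Lemma 5.** Suppose a sequence of meetings ends with (T1) and (T2), and let $x$ be the value of $(u,a)$. Then $r_i(a)=x\,r_i(u)$ for every agent $i\notin T$.

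*Proof.* The participants of a meeting remain in each other's supports. So a meeting involving a member of $T\setminus\{h\}$ lies within $T$, and a meeting involving $h$ either lies within $T$ or is $\{h,u\}$. If $h$ and $u$ never meet, then $r_i(a)=0$ for all $i\notin T$, as required.

Otherwise consider their first meeting. Before it, $u$ has met nobody, since any earlier partner lies outside $T\cup\{u\}$ and would enter the support of $h$. Just after it, $h$ and $u$ therefore have entry $1$ at $u$ and entry $x$ at $a$. All agents outside $T\cup\{u\}$ have $0$ at both. So the equation holds for everyone outside $T\setminus\{h\}$.

From then on $h$ has $u$ in her support, so by (T1) she never meets her team again. Every later meeting is contained in $T\setminus\{h\}$ or disjoint from it. The equation is linear, so it persists. ∎

**Theorem 1.** For every r.e. set $K\subseteq\mathbb N$ there are a finite set of agents, a conjunction $\gamma$ of formulas $\mathit{Und}_i\,q$, and a computable sequence of literal states $S_n$ with the following property. For every repertoire of meetings that contains all calls,
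$$\gamma\text{ is reachable from }S_n\quad\text{iff}\quad n\in K.$$

*Proof.* Take an array for $\Sigma_n$ and two agents $A,B$. For each register $(u,a)$, add eight agents that form a team $T$ with $a$. Add also a separate team $T'$ with distinguished members $a',h'$. All these sets are disjoint, and $u$ belongs to none of them.

Require (T1) and (T2) for each $T$ and its $u$, the copy test for $A$, and the equation test for $B$. Lemma 1 turns these equations into a goal $\gamma$ and a state $S_n$. Since $n$ occurs only as a coefficient, $\gamma$ does not depend on $n$.

Suppose a sequence of meetings reaches $\gamma$. By Lemma 5, the rows of $A$ and $B$ both display the values of the registers. By Lemma 3(a), $n\in K$.

Conversely, let $n\in K$. By Lemma 4, $\Sigma_n$ has a solution with $y_0,y_1,\dots,y_m\in Y$. We reach $\gamma$ by calls, in two phases.

*Loading.* In register $(j,k)$, the team $T$ produces $r_h(a)=y_k$, and then $h$ calls $u$. The members of $T$ take no further part, so (T1) and (T2) hold at the end.

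*Reading.* In register $(j,k)$, agent $u$ calls $a'$. Both now have entries $(1,y_k)$ at $(u,a)$, while the other members of $T'$ have $(0,0)$. The team $T'$ runs a sequence of calls that produces $y_j$. By linearity, $h'$ then has entries $(y_j,y_jy_k)$ at $(u,a)$. Finally, $A$ calls each $u$ once and $B$ calls each $h'$ once.

In each of these last calls, the partner contributes nothing at the other registers, at $A$, or at $B$. So Lemma 3(b) applies, and $\gamma$ holds. ∎

Taking $K$ undecidable shows that planning is undecidable. It also shows that the length of a shortest successful plan has no computable bound.

**Remark 1.** If the grade $\omega$ is allowed, as it is in [16], the goal in Theorem 1 can instead be a conjunction of formulas $\mathit{Bel}_i\,q$.

To express $r_i(i')=0$, take a fresh atom $q$. Give $i$ the literal $q$ with grade $1$, and give $i'$ the literal $\neg q$ with grade $\omega$. Only negative literals have infinite grade, so least penalties stay finite. Agent $i$ then believes $q$ iff $r_i(i')=0$.

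For the test of $A$, add an agent $w$ and require that $w$ occur only in the supports of $w$ and $A$. Then $w$ meets only $A$, and after their first call $A$ meets nobody else. Hence $r_A(w)$, if positive, divides every entry of $r_A$. Each equation $f(r_A)=0$ therefore follows from the two inequalities $r_A(w)\pm f(r_A)>0$. Conversely, if the equation holds, one final call between $A$ and $w$ establishes both inequalities. Treat $B$ in the same way.

### 4.2 Messages

A sender keeps no trace of a message, so Lemma 5 fails for messages. An agent who performs a test might read a register before its value is settled. We deal with this by letting three arrays test one another. Whichever is settled first will be tested correctly by the other two.

Give a register $(u,a)$ one further agent $z$, and consider these conditions on the final rows:

- **(M1)** $\operatorname{supp}(r_u)\subseteq\{u,a\}$;
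- **(M2)** $\operatorname{supp}(r_z)\subseteq\{z,a\}$ and $r_z(z)=2r_z(a)$;
- **(M3)** $r_i(z)=0$ for all $i\notin\{z,a\}$.

Time $t$ is the moment after $t$ events. A reading *at time $t$* takes place in the next event and uses the rows held at time $t$.

**Lemma 6.** Suppose a sequence of arbitrary events ends with (M1)–(M3). Then there are a time $\tau$ and a number $x\in\mathbb N$ such that:

(i) before time $\tau$, $r_a=e_a$, and at time $\tau$, $\operatorname{supp}(r_a)\subseteq\{a,z\}$;

(ii) nobody except $a$ ever reads $z$, and from time $\tau$ on nobody except $z$ reads $a$;

(iii) from time $\tau$ on, $r_u=e_u+xe_a$.

*Proof.* By (M2), $z$ reads only $a$, and in the end $r_z(z)\ge2$. So $z$ reads $a$ at some time $t$ when $r_a(z)>0$. By (M2), the support of $r_a$ at time $t$ lies in $\{a,z\}$.

Let $\tau\le t$ be the first time with $r_a(z)>0$. Before $\tau$ the support of $r_a$ is $\{a\}$, so $a$ has received nothing. This proves (i). Claim (ii) follows from (M3).

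By (M1), $u$ reads only $a$. By (ii) and (i), she does so only at times before $\tau$, receiving $e_a$ each time. This proves (iii). ∎

**Theorem 2.** For every r.e. set $K\subseteq\mathbb N$ there are a finite set of agents, a conjunction $\gamma$ of formulas $\mathit{Und}_i\,q$, and a computable sequence of literal states $S_n$ with the following property. For every repertoire that contains all messages,
$$\gamma\text{ is reachable from }S_n\quad\text{iff}\quad n\in K.$$

*Proof.* Take three disjoint arrays for $\Sigma_n$, numbered modulo $3$, and give each register its own agent $z$. There are no other agents. Require (M1)–(M3) for every register. Require also that every agent $a$ of array $b$ pass the copy test on array $b+1$ and the equation test on array $b+2$. Lemma 1 gives $\gamma$ and $S_n$.

Suppose a plan reaches $\gamma$. Lemma 6 assigns a time and a number to each register. Choose an array whose latest time is least. By symmetry we may call it array $0$. Let $x$ be its family of numbers.

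In each of the other two arrays, choose a register $(u',a')$ whose time $\tau'$ is at least every time of array $0$. We claim that the final row of $a'$ displays $x$ on array $0$.

At time $\tau'$ this row vanishes on array $0$, by (i). By (ii), the rows that $a'$ can read from then on are of four kinds.

- The row of an agent $u$ of array $0$. This displays $x$, by (iii).
- The row of an agent $u$ of another array. This vanishes on array $0$, by (M1).
- The row of her own agent $z'$. This vanishes on array $0$, by (M2).
- The row of an agent $a''$ whose time has not yet come. Such an agent is outside array $0$, and her row is $e_{a''}$ by (i).

All these rows display $x$, which proves the claim. The agent chosen in array $2$ passes the copy test on array $0$, and the one chosen in array $1$ passes the equation test on it. By Lemma 3(a), $n\in K$.

Conversely, let $y$ solve $\Sigma_n$ in $\mathbb N$. In register $(j,k)$ of each array, send $a\to u$ exactly $y_k$ times, then $z\to a$, then $a\to z$. Now
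$$r_u=e_u+y_ke_a,\qquad r_a=e_a+e_z,\qquad r_z=2e_z+e_a.$$
Next, every agent $a$ of array $b$ receives one message from each $u_{jk}$ of array $b+1$, and $y_j$ messages from each $u_{jk}$ of array $b+2$. Conditions (M1)–(M3) hold, and all tests are passed by Lemma 3(b). ∎

## 5 Agreement in networks

A *network* is a directed graph on the agents, without loops. Its repertoire consists of the messages along its edges. In this setting undecidability needs neither undecided agents nor infinite grades, and the goal need mention only two agents.

**Theorem 3.** For every r.e. set $K\subseteq\mathbb N$ there are an acyclic network, two agents $A,B$, a conjunction $\alpha$ of atoms, and a computable sequence of literal states $S_n$ such that
$$\mathit{Bel}_A\alpha\wedge\mathit{Bel}_B\alpha\text{ is reachable from }S_n\quad\text{iff}\quad n\in K.$$

*Proof.* Take an array for $\Sigma_n$ and two agents $A,B$. For each register $(u,a)$ add agents $v,z$ and the edges
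$$a\to u,\qquad u\to v,\qquad z\to v,\qquad v\to A,\qquad v\to B.$$
Since the network is acyclic, $r_i(i)=1$ always. Consider the following conditions:

- $A$ passes the copy test, and $r_A(z)=r_A(A)$ for every $z$;
- $B$ passes the equation test, and $r_B(z)=0$ for every $z$.

We first show that they can be met iff $n\in K$.

Suppose a plan meets them, and fix a register. Then $r_A(u)=r_A(z)=1$. At the last message $v\to A$, the row of $v$ must therefore have $r_v(z)>0$ and $r_v(u)\le1$. Since $r_B(z)=0$, all messages $v\to B$ come before this one. Since $r_v(u)\le1$, at most one message $u\to v$ comes before it.

Let $x$ be the entry at $a$ of the row sent in that message $u\to v$, or $0$ if there is none. Every row that $v$ sends to $A$ or $B$ has entries $(0,0)$ or $(1,x)$ at $(u,a)$. All other rows they receive vanish there. So $A$ and $B$ display the same family, and Lemma 3(a) gives $n\in K$.

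Conversely, let $y$ solve $\Sigma_n$ in $\mathbb N$. In register $(j,k)$, send $a\to u$ exactly $y_k$ times, then $u\to v$ once, then $v\to B$ exactly $y_j$ times, then $z\to v$ and $v\to A$ once each. The conditions hold by Lemma 3(b).

It remains to express them by a common formula. Since $r_A(A)=1$, an equation $f(r_A)=0$ is equivalent to the two inequalities $r_A(A)\pm f(r_A)>0$. By Lemma 1, the conditions on $A$ thus say that she believes all atoms in some set $Q_A$. The conditions on $B$ say the same about a disjoint set $Q_B$.

Add an agent $A'$ whose only edge is $A'\to A$, and whose base consists of the atoms of $Q_B$ with grade $1$. Enough messages from $A'$ make $A$ believe all of $Q_B$, and they do not affect her balances on $Q_A$. Add $B'$ symmetrically. Then $\alpha=\bigwedge(Q_A\cup Q_B)$ is as required. ∎

The formula $\alpha$ can be replaced by a single fresh atom $p$, at the price of one formula that is not a literal. It suffices to give $A$ and $B$ the belief $p\leftrightarrow\alpha$ with grade $1$.

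The number two is optimal, because the rows available to a single agent have a simple description.

**Lemma 7.** Fix any network and an agent $i$. A vector $r\in\mathbb N^{\mathit{Agt}}$ with support $X$ is the row of $i$ after some plan iff both of the following hold:

(a) $i\in X$, and every member of $X$ has a path to $i$ within $X$;

(b) the entries of $r$ on $C$ have greatest common divisor $1$, where $C$ is the strongly connected component of $i$ in the subgraph induced by $X$.

*Proof.* Putting a message $j\to k$ at the front of a plan changes the final row of $i$ by adding its entry at $k$ to its entry at $j$. So the rows of $i$ are exactly the vectors generated from $e_i$ by such additions along edges.

Suppose $r$ is generated in this way. We may omit additions of zero, so all edges used lie within $X$. Each agent enters the support by an edge to an earlier member, which gives (a). If $j\in C$ and $j\to k$ lies within $X$, then $k\in C$ by (a). Hence the gcd on $C$ never changes, which gives (b).

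Conversely, assume (a) and (b). While some edge $j\to k$ within $X$ has $r(j)>r(k)$, subtract $r(k)$ from $r(j)$. This process terminates, and it preserves $X$ and the gcd on $C$. At the end $r(j)\le r(k)$ along every edge within $X$. So $r$ is constant on $C$, and the constant is $1$ by (b). By (a), $r$ is then $1$ on all of $X$. This vector is generated from $e_i$ along a spanning tree directed towards $i$. Reversing the subtractions gives the original vector. ∎

**Theorem 4.** Given a network, a simple state and a propositional formula $\alpha$, it is decidable whether $\mathit{Bel}_i\alpha$ is reachable for a given agent $i$. It is also decidable whether $\bigwedge_{i\in\mathit{Agt}}\mathit{Bel}_i\alpha$ is reachable.

*Proof.* For a valuation $t$ of the relevant atoms, let $c_j(t)$ be its initial penalty for $j$. An agent with row $r$ believes $\alpha$ iff there is $t\models\alpha$ with
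$$\sum_jr(j)\,c_j(t)<\sum_jr(j)\,c_j(t')\qquad\text{for all }t'\not\models\alpha.\tag{1}$$
For one agent, try every such $t$ and every support $X$ satisfying Lemma 7(a).

If $C=\{i\}$, condition (b) is the linear equation $r(i)=1$. If $C$ contains some $j\ne i$, condition (b) can be dropped. Indeed, if $r$ solves (1) and has support $X$, so does $Nr(j)\,r+e_i$ for all large $N$. Its entries $Nr(j)^2$ and $Nr(j)r(i)+1$ are coprime. In both cases we are left with the integer feasibility of linear constraints, which is decidable.

For all agents, consider the strongly connected components of the network that have no incoming edge. It is necessary that in each of them some member can be brought to believe $\alpha$, and this is decidable by the first part.

It is also sufficient. Such a member is affected only by messages inside her component, so the components can be handled one after another. Every remaining agent lies on a path from one of these believers. If $j$ believes $\alpha$ and $j\to k$ is an edge, then $Nr_j+r_k$ satisfies (1) for large $N$. Repeated messages therefore spread the belief along a spanning forest. ∎

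## 6 Axiomatics

Our results so far concern particular models. To transfer them to validity, we describe a simple state by a formula of [16]. Distributed belief is the essential tool, since it can say that the agents' least penalties are attained at the same state.

**Lemma 8.** Let $S$ be simple, and let $\theta$ be built from goals by Boolean connectives and $[*]$. One can compute a formula $\chi$ such that $\chi\to\theta$ is valid iff $(S,\mathbf S)\models\theta$.

*Proof.* Let $t$ range over the valuations of the atoms occurring in $\theta$ or in the bases of $S$, written as conjunctions of literals. Let $c_i(t)$ be the penalty of $t$ for $i$ at $S$, and put $c(t)=\sum_ic_i(t)$. Define
$$\chi=\bigwedge_t\Big(\Diamond_{\mathit{Agt}}^{c(t)}\,t\ \wedge\bigwedge_{i\,:\,c_i(t)>0}\Box_{\{i\}}^{c_i(t)-1}\neg t\Big).$$
Clearly $(S,\mathbf S)\models\chi$.

In any model $(S',U)$ of $\chi$, every state of $U$ satisfying $t$ has penalty at least $c_i(t)$ for each $i$. Some such state has total penalty at most $c(t)$, so it attains all these bounds at once. After any plan, the least penalty for $i$ of a state satisfying $t$ is therefore $\sum_jr_i(j)c_j(t)$, just as in $(S,\mathbf S)$. The two models thus agree on the goals occurring in $\theta$ after every plan. By induction they agree on $\theta$. ∎

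**Theorem 5.**

(a) For the repertoire of all calls, and for that of all messages, there is a finite set of agents over which the valid formulas of $\mathcal L^*$ are not recursively enumerable.

(b) For the repertoire of all calls, with the set of agents part of the input, the first-order theory of the ring $\mathbb Z$ many-one reduces to validity in $\mathcal L^*$. It also reduces to truth in models $(S,\mathbf S)$ with $S$ literal.

*Proof.* (a) Apply Theorem 1 or Theorem 2 to an undecidable r.e. set $K$. Then $(S_n,\mathbf S)\models[*]\neg\gamma$ iff $n\notin K$. Lemma 8 reduces the complement of $K$ to validity.

(b) Take a sentence $Q_1\xi_1\cdots Q_l\xi_l\,\rho$ with $\rho$ quantifier-free, and let $\Sigma$ be a split system for $\rho$. Use the agents and the goal $\gamma$ of Theorem 1 for $\Sigma$, with two more agents $A^\circ,B^\circ$.

Call $(0,2s-1)$ and $(0,2s)$ the registers of *round* $s$. For $0\le s\le l$, let $\delta_s$ express that:

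- (T1) and (T2) hold for all registers;
- each register of rounds $1,\dots,s$ has $r_h(u)>0$ and $\operatorname{supp}(r_u)\subseteq T\cup\{u\}$;
- every agent $i$ outside the sets $T\cup\{u\}$ of these registers has support $\{i\}$.

Lemma 1 gives one literal state $S$ for which $\gamma$ and all $\delta_s$ are goals with these meanings. Put $\theta_l=\langle*\rangle\gamma$ and
$$\theta_{s-1}=\begin{cases}\langle*\rangle(\delta_s\wedge\theta_s)&\text{if }Q_s=\exists,\\ [*](\delta_s\to\theta_s)&\text{if }Q_s=\forall.\end{cases}$$

Suppose a plan reaches $\delta_s$. In each register of the first $s$ rounds, $h$ has met $u$, so its value cannot change when the plan is extended. These values $y_1,\dots,y_{2s}$ lie in $Y$, because they were produced by calls within a team. Let $\xi_1,\dots,\xi_s$ be their differences. We prove by downward induction that $\theta_s$ holds after the plan iff $Q_{s+1}\xi_{s+1}\cdots Q_l\xi_l\,\rho$ is true.

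Let $s=l$. If an extension of the plan reaches $\gamma$, then Lemmas 5 and 3(a) give a solution of $\Sigma$ extending these values, so $\rho$ holds.

Conversely, if $\rho$ holds, Lemma 4 lets us extend the values to a solution in $Y$. The remaining registers are untouched, so we can load them as in Theorem 1. In the earlier registers, $h$ and $u$ may have called repeatedly, doubling their common row each time. Further calls between $h$ and $u$ bring all registers to the same entry $r_u(u)=2^d$. Let $A$ call $A^\circ$ and $B$ call $B^\circ$, each $d+1$ times, so that $r_A(A)=r_B(B)=2^d$. The reading phase now reaches $\gamma$, by Lemma 3(b).

For the induction step, start from a plan reaching $\delta_{s-1}$. Every extension reaching $\delta_s$ keeps the earlier values and determines an integer $\xi_s$. Every integer arises in this way by Lemma 4, since the agents of round $s$ are untouched. So the modality in $\theta_{s-1}$ acts as the quantifier $Q_s\xi_s$.

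The empty plan reaches $\delta_0$. Hence $(S,\mathbf S)\models\theta_0$ iff the sentence is true, and Lemma 8 transfers this to validity. ∎

## 7 Alternative scales

One might hope to restore decidability by combining grades differently. The next theorem says exactly when this succeeds.

**Definition 6.** A *scale* is a commutative monoid $(G,\oplus,0)$ with a total order in which $0$ is least and $\oplus$ is monotone. It is *computable* if its domain, operation and order are. It is *saturating* if for every $g\in G$ there is $k$ with $kg=(k+1)g$, where $kg$ is the $k$-fold sum.

Over a scale, we consider finite propositional bases with grades in $G$. Both pooling and penalties are computed with $\oplus$. An agent believes what holds in all valuations of least penalty.

**Theorem 6.** Fix a computable scale, and use either all calls or all messages, with the set of agents part of the input. The planning problem is decidable iff the scale is saturating.

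*Proof.* Suppose the scale is saturating. Each of the finitely many initial grades has finitely many multiples, so by commutativity they generate a finite submonoid. Events introduce no new formulas. Hence only finitely many states are reachable, and exhaustive search terminates.

Otherwise some $g$ satisfies $0<g<2g<\cdots$. The map $k\mapsto kg$ is a computable embedding of $(\mathbb N,+,\le)$ into the scale. It commutes with pooling and preserves comparisons of penalties. It therefore transfers the instances of Theorems 1 and 2. ∎

Maximum and truncated addition thus give decidable planning problems. Addition of nonnegative rationals, the probabilistic sum $g+g'-gg'$ on the rationals in $[0,1]$, and the natural sum of ordinals below $\varepsilon_0$ give undecidable ones.

**Remark 2.** The quantifier over grades in $\mathit{Bel}_i$ is needed for our planning results. Consider a simple state and a Boolean combination of formulas $\triangle_i^k\alpha$ and $\Box_J^k\alpha$, with $\alpha$ propositional and $k$ finite. Truncate all grades at a bound larger than every such $k$, initially and after each event. This changes the truth value of none of these formulas, so their reachability is decidable by finite search. Fixed grades cannot, however, tell which side an agent favours once the evidence on both sides exceeds the bound.

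## 8 Conclusion

Pooling graded bases once gives a PSPACE-complete logic [16]. We have shown that pooling them repeatedly encodes every recursively enumerable set, without preconditions, higher-order beliefs or restrictions on who may talk. Unbounded reinforcement of repeated evidence is exactly what makes planning undecidable. In networks, undecidability begins with goals about two agents.

Our constructions use many agents and atoms, and we have not tried to minimize either number. We do not know whether planning is decidable with a single atom. We also leave open the case in which communication is unrestricted, all grades are finite, and the goal is a conjunction of formulas $\mathit{Bel}_i\alpha_i$. Theorem 3 and Remark 1 show that such goals are undecidable once a network, or the grade $\omega$ with calls, is available.

## References

[1] T. Ågotnes, H. van Ditmarsch and T. French. The undecidability of quantified announcements. *Studia Logica* 104, 2016.

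[2] T. Ågotnes and Y. N. Wáng. Resolving distributed knowledge. *Artificial Intelligence* 252, 2017.

[3] K. R. Apt and D. Wojtczak. Verification of distributed epistemic gossip protocols. *Journal of Artificial Intelligence Research* 62, 2018.

[4] P. Balbiani, H. van Ditmarsch and C. Lerouvillois. Resolving asynchronous distributed knowledge. arXiv:2606.31855, 2026.

[5] A. Baltag and S. Smets. Learning what others know. *Proceedings of LPAR-23*, 2020.

[6] P. Bell, V. Halava, T. Harju, J. Karhumäki and I. Potapov. Matrix equations and Hilbert's tenth problem. *International Journal of Algebra and Computation* 18, 2008.

[7] V. D. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. arXiv:1202.3167, 2012.

[8] T. Bolander and M. B. Andersen. Epistemic planning for single- and multi-agent systems. *Journal of Applied Non-Classical Logics* 21, 2011.

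[9] R. Bredereck and E. Elkind. Manipulating opinion diffusion in social networks. *Proceedings of IJCAI*, 2017.

[10] M. C. Cooper, A. Herzig, F. Maffre, F. Maris and P. Régnier. Simple epistemic planning: generalised gossiping. arXiv:1606.03244, 2016.

[11] M. Davis. Hilbert's tenth problem is unsolvable. *American Mathematical Monthly* 80, 1973.

[12] E. Eyster and M. Rabin. Naïve herding in rich-information settings. *American Economic Journal: Microeconomics* 2, 2010.

[13] A. Herzig, E. Lorini, E. Perrotin, F. Romero and F. Schwarzentruber. A logic of explicit and implicit distributed belief. *Proceedings of ECAI*, 2020.

[14] J. Lin. Integration of weighted knowledge bases. *Artificial Intelligence* 83, 1996.

[15] E. Lorini. Rethinking epistemic logic with belief bases. *Artificial Intelligence* 282, 2020.

[16] E. Lorini and D. Rozplokhas. Graded distributed belief. *Proceedings of TARK*, 2025. arXiv:2511.22381.

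[17] N. Schwind, K. Inoue, G. Bourgne, S. Konieczny and P. Marquis. Belief revision games. *Proceedings of AAAI*, 2015.

[18] S. Seki. Absoluteness of subword inequality is undecidable. *Theoretical Computer Science* 418, 2012.

[19] W. Spohn. Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, Kluwer, 1988.

[20] Q. Yu, X. Wen and Y. Liu. Multi-agent epistemic explanatory diagnosis via reasoning about actions. *Proceedings of IJCAI*, 2013.
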